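# SHARP ERROR ESTIMATES FOR THE EULER DISCRETIZATION OF OPTIMAL CONTROL PROBLEMS WITH LINEARLY DEPENDENT FIRST-ORDER STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the error of the Euler scheme when the active first-order state constraints may be linearly dependent. The data are $C^{2,1}$, the initial state is strictly feasible and the optimal control is continuous. We assume quadratic growth, an inward pointing condition, and the strengthened Legendre–Clebsch condition for every multiplier. The mesh and the contact sets are arbitrary.

The best discrete controls near the optimal one then converge in $L^\infty$ with order $1/3$. The order becomes $2/3$ under an actuation condition, and one if a constant rank condition also holds along the trajectory. The last statement contains the theorem of Bonnans and Festa, which requires linear independence. Examples with $C^\infty$ data and constant steps show that the exponents $1/3$ and $2/3$ cannot be increased.

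**Key words.** Optimal control, state constraints, Euler discretization, constant rank, nonunique multipliers, rate of convergence.

**AMS subject classifications.** 49M25, 49K40, 65L70, 90C31.

## 1. Introduction, discussion of literature

A direct method replaces an optimal control problem by a nonlinear program, and one needs to know how far the computed control is from the optimal one. For the Euler scheme and first-order state constraints, Dontchev and Hager [4] obtained the order one in $L^2$ and the order $2/3$ in $L^\infty$. Bonnans and Festa [2, Thm. 2.6] raised the second order to one. They require either a Hessian that is coercive on the whole space and comparable consecutive steps, or a weaker second order condition together with a scalar constraint, finitely many strictly complementary boundary arcs and a constant step.

Both papers assume that the control gradients of the time derivatives of the active constraints are linearly independent. This fails whenever more constraints than controls are active. It also fails at a degenerate vertex of a polyhedron, such as a vertex of the $\ell^1$ ball of $\mathbb R^3$. The multiplier may then be nonunique, and the strong regularity used in [2] is not available.

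The regularity theory of the continuous problem has already moved past this assumption. Hager's Lipschitz estimate [8] was extended to positively independent constraints, for control-affine systems, in [6, 12]. Inward pointing conditions also give first-order approximations of the set of feasible trajectories [1]. We do not know of corresponding sharp uniform estimates for the optimal control.

In this paper linear independence is replaced by inward pointing, and we obtain the following orders for the control. The hypotheses are stated in Section 2.

| Hypotheses | $L^2$ | $L^\infty$ |
|---|---|---|
| (H0)–(H3), including inward pointing | $1/2$ | $1/3$ |
| and actuation (H4) | $1$ | $2/3$ |
| and constant rank (H5) | $1$ | $1$ |

None of these exponents can be increased. In particular the exponent $2/3$ of [4], which is not optimal for independent constraints, is the true one in the second line. The third line covers independent constraints, as well as any polyhedral constraint on an output whose velocity is fully controlled.

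Several of our tools are borrowed. Comparing optimal values under a growth condition is classical [3, Chap. 4]. The discrete Lipschitz bound rests on the sign of second differences at active nodes, as in [2, 4], and Section 5.1 uses Goh's transformation [7]. The constant rank condition is a version along the trajectory of Janin's [9]. The Lyapunov function of Section 5.3, a weighted maximum of norms of projections, is adapted from the polyhedral Skorokhod problem [5, 10, 11]. The main new step is Proposition 5.3. It combines this function with a blow-up argument to bound the *derivative* of the error in a second order system with moving, dependent normals.

### 1.1. Structure of the paper

Section 2 contains the hypotheses and the main result, Theorem 2.1. Section 3 studies a localized discrete problem and reduces the theorem to four propositions. The first, on regularity, is proved in Section 4, and the other three in Section 5. Section 6 gives the two examples. The appendix provides sufficient conditions for the hypotheses and compares them with those of [2].

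### 1.2. Notations

Vectors are columns, $\|\cdot\|_s$ is the norm of $L^s(0,T)$, and $x_+=\max(x,0)$. Positive constants $c,C$, and those implicit in $O(\cdot)$, do not depend on the mesh. The argument $[t]$ means evaluation along the nominal trajectory, as in $f_u[t]=f_u(\bar u(t),\bar y(t))$.

## 2. The continuous problem and its discretization

With controls $u\in L^\infty(0,T;\mathbb R^m)$ and states $y\in W^{1,\infty}(0,T;\mathbb R^n)$, the problem is

$$
(\mathcal P)\qquad \min\ \phi(y(T));\quad \dot y=f(u,y),\quad y(0)=y_0,\quad g_i(y(t))\le0\quad(t\in[0,T],\ 1\le i\le r).
$$

We write $y[u]$ for the state associated with $u$, and assume:

**(H0)** The maps $\phi,f,g$ are $C^2$ with locally Lipschitz second derivatives, and $g_i(y_0)<0$ for all $i$.

**(H1)** (*Quadratic growth*) The nominal trajectory $(\bar u,\bar y)$ is feasible, $\bar u$ is continuous, and there is $\alpha>0$ such that every feasible $u$ close enough to $\bar u$ in $L^\infty$ satisfies
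$$
\phi(y[u](T))\ge\bar\phi+\alpha\|u-\bar u\|_2^2,\qquad \bar\phi:=\phi(\bar y(T)).
$$

Let $I_i=\{t:g_i(\bar y(t))=0\}$ be the contact sets, $\mathcal A(t)=\{i:t\in I_i\}$, and
$$
a_i(t)=\nabla g_i(\bar y(t)),\qquad b_i(t)=f_u[t]^\top a_i(t).
$$

**(H2)** (*Inward pointing*) For every $t$ there is $v\in\mathbb R^m$ with $b_i(t)\cdot v<0$ for all $i\in\mathcal A(t)$.

We shall pass from local to global constructions by *patching*. Each $\tau\in[0,T]$ has arbitrarily small neighborhoods whose closures miss $I_i$ for $i\notin\mathcal A(\tau)$. Take a smooth partition of unity subordinate to finitely many of them. Near $I_i$, only neighborhoods with $i\in\mathcal A(\tau)$ contribute.

### 2.1. Optimality conditions

Let $H[p](u,y)=p\cdot f(u,y)$. A *Lagrange multiplier* is a family $\bar\mu$ of finite nonnegative measures $\bar\mu_i$, supported in $I_i$, whose costate

$$
\bar p(t)=\nabla\phi(\bar y(T))+\int_t^Tf_y[s]^\top\bar p(s)\,ds+\sum_i\int_{[t,T]}a_i\,d\bar\mu_i \tag{2.1}
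$$

satisfies $f_u[t]^\top\bar p(t)=0$ a.e. Atoms at $T$ are allowed. We set $\bar\eta(t)=-\bar\mu([t,T])$.

**(H3)** (*Strengthened Legendre–Clebsch condition*) The costate of every Lagrange multiplier satisfies $R(t):=H_{uu}[\bar p(t)](\bar u(t),\bar y(t))\ge\alpha I$ a.e.

Hypotheses (H0)–(H3) are in force throughout Sections 3–5. We denote by $z[v]$ the solution of $\dot z=f_y[t]z+f_u[t]v$, $z(0)=0$.

### 2.2. Dependent constraints

Linear independence of the active $b_i$ implies the next two properties (Lemma A.1), but neither property limits the number of active constraints.

**(H4)** (*Actuation*) There is a Lipschitz map $\Pi:[0,T]\to\mathbb R^{m\times n}$ such that, for each $i$, $a_i(t)=\Pi(t)^\top b_i(t)$ in a neighborhood of $I_i$.

**(H5)** (*Constant rank*) For every $\tau$ and $J\subset\mathcal A(\tau)$, the rank of $\{b_i(t):i\in J\}$ is constant for $t$ near $\tau$.

Under (H4), a displacement $e$ of the state has the same first-order effect on the active constraints as the displacement $f_u\Pi e$, which the control can produce.

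### 2.3. Discrete version

Take any mesh $0=t_0<\dots<t_N=T$, with $h_k=t_{k+1}-t_k$ and $h=\max_kh_k$. The discrete problem is

$$
(\mathcal P_h)\qquad\min\ \phi(y_N);\quad y_{k+1}=y_k+h_kf(u_k,y_k),\quad g_i(y_{k+1})\le0\quad(0\le k<N).
$$

Its optimality system involves $\mu_{k,i}\ge0$ with $\mu_{k,i}g_i(y_k)=0$, and reads

$$
\begin{aligned}
p_k&=p_{k+1}+h_kf_y(u_k,y_k)^\top p_{k+1}+\textstyle\sum_i\mu_{k,i}\nabla g_i(y_k),\\
p_N&=\nabla\phi(y_N)+\textstyle\sum_i\mu_{N,i}\nabla g_i(y_N),
\end{aligned}\tag{2.2}
$$

$$
f_u(u_k,y_k)^\top p_{k+1}=0.\tag{2.3}
$$

On the cell $(t_k,t_{k+1}]$ we set $u^h=u_k$, $p^h=p_{k+1}$ and $\hat u=\bar u(t_k)$. The piecewise affine Euler state of a step control $u$ is $y^h[u]$, and $y^h=y^h[u^h]$. Finally, $\mu_i^h$ is the measure with mass $\mu_{k,i}$ at $t_k$, and $\eta^h(t)=-\mu^h([t,T])$.

The *localized problem* $(\mathcal P_h^\delta)$ is $(\mathcal P_h)$ with the additional bound $\|u-\hat u\|_\infty\le\delta$.

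### 2.4. Main result

**Theorem 2.1.** *Assume (H0)–(H3), and fix a sufficiently small $\delta>0$. There are $h_*,C>0$ such that, on every mesh with $h\le h_*$, problem $(\mathcal P_h^\delta)$ has a solution. Each solution $u^h$ is a local solution of $(\mathcal P_h)$ and has multipliers satisfying (2.2)–(2.3). For any such solution and multipliers the following hold.*

*(i) We have*
$$
\|u^h-\bar u\|_2+\|y^h-\bar y\|_\infty\le Ch^{1/2},\qquad\|u^h-\bar u\|_\infty\le Ch^{1/3}.
$$

*(ii) Under (H4), all Lagrange multipliers have the same costate $\bar p$, and*
$$
\|u^h-\bar u\|_2+\|p^h-\bar p\|_2+\|y^h-\bar y\|_\infty\le Ch,\qquad\|u^h-\bar u\|_\infty+\|p^h-\bar p\|_\infty\le Ch^{2/3}.
$$

*(iii) Under (H4) and (H5),*
$$
\|u^h-\bar u\|_\infty+\|y^h-\bar y\|_\infty+\|p^h-\bar p\|_\infty\le Ch.
$$
*If the active $b_i(t)$ are linearly independent for every $t$, then also $\|\eta^h-\bar\eta\|_\infty\le Ch$.*

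**Theorem 2.2.** *There are two problems with $C^\infty$ data satisfying (H0)–(H3) such that, for constant steps $h\to0$ with $1/h\in\mathbb N$:*

*(a) the first satisfies (H5), and $\|u^h-\bar u\|_\infty=h^{1/3+o(1)}$, $\|u^h-\bar u\|_2=h^{1/2+o(1)}$;*

*(b) the second satisfies (H4), and $\|u^h-\bar u\|_\infty=h^{2/3+o(1)}$.*

Thus neither (H4) nor (H5) can be dropped from (iii). Order one is the best that step functions on uniform meshes can achieve for a nonconstant $\bar u$. By Lemma A.2, part (iii) contains [2, Thm. 2.6].

## 3. The localized problem

We first show that a violation of the constraints can be repaired at a proportional cost.

**Lemma 3.1.** *There are $\varepsilon_0,c>0$ and a smooth $v^\sharp$ such that, with $\mathcal A_0(t)=\{i:g_i(\bar y(t))\ge-\varepsilon_0\}$,*

$$
a_i(t)\cdot z[v^\sharp](t)\le-1\quad(i\in\mathcal A_0(t)),\qquad
\Big|\sum_{i\in\mathcal A_0(t)}\lambda_ib_i(t)\Big|\ge c\sum_{i\in\mathcal A_0(t)}\lambda_i\quad(\lambda\ge0).\tag{3.1}
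$$

*Proof.* Patching the vectors in (H2) gives a smooth $v_0$ with $b_i\cdot v_0<0$ on $I_i$. By compactness, for small $\varepsilon_0$ we have $b_i(t)\cdot v_0(t)\le-c$ for $i\in\mathcal A_0(t)$, and $\mathcal A_0(t)$ is empty near $t=0$. The second inequality follows.

Put $v^\sharp=Ke^{Kt}v_0$. By variation of constants, $e^{-Kt}z[v^\sharp](t)\to f_u[t]v_0(t)$ as $K\to\infty$, uniformly on compact subsets of $(0,T]$. A large $K$ gives the first inequality. □

Define the violations $V(u)=\max_{i,t}g_i(y[u](t))_+$ and $V_h(u)=\max_{i,k}g_i(y^h[u](t_k))_+$.

**Lemma 3.2.** *There is $\delta_1>0$ such that*

$$
\tfrac\alpha2\|u-\bar u\|_2^2\le\phi(y[u](T))-\bar\phi+CV(u)\qquad\text{if }\|u-\bar u\|_\infty\le\delta_1.\tag{3.2}
$$

*Fix $0<\delta\le\delta_1/2$. If $u$ is a step control and $h+\|u-\bar u\|_\infty$ is small enough, then $(\mathcal P^\delta_h)$ has solutions, and each satisfies*

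$$
\phi(y^h(T))\le\phi(y^h[u](T))+CV_h(u).\tag{3.3}
$$

*Proof.* The derivative of $y[u+sv^\sharp]$ with respect to $s$ equals $z[v^\sharp]+O(\|u-\bar u\|_\infty+s)$, and $V(u)\le C\delta_1$. Take $\delta_1$ small and $0\le s\le2V(u)$. For $i\in\mathcal A_0(t)$, the value $g_i(y[u+sv^\sharp](t))$ decreases in $s$ at rate at least $1/2$. The other constraints remain inactive. Hence $u+2V(u)v^\sharp$ is feasible, and (H1) applied to it gives (3.2).

The same argument applies to the Euler state, with $v^\sharp$ sampled at the nodes and an additional $O(h)$ in the derivative. The repaired control lies within $\delta$ of $\hat u$. The feasible set of $(\mathcal P_h^\delta)$ is therefore nonempty and compact, and (3.3) holds. □

For step controls near $\bar u$ we have $\|y^h[u]-y[u]\|_\infty\le Ch$, so that $V(u^h)\le Ch$. Using (3.3) for $\hat u$ and (3.2) for $u^h$, we get

$$
\|u^h-\bar u\|_2^2\le C(h+\|\hat u-\bar u\|_\infty).\tag{3.4}
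$$

Gronwall's lemma gives $\|y^h-\bar y\|_\infty\le C(\|u^h-\bar u\|_2+h)$. Both errors thus tend to zero with $h$.

We can now deduce the main result from the propositions of Sections 4 and 5.

*Proof of Theorem 2.1.* By Proposition 4.1, the additional bound is inactive, multipliers exist and $\bar u$ is Lipschitz. So (3.4) gives the first estimate in (i). The same proposition shows that $X=u^h-\bar u$ satisfies $|X(t)-X(s)|\le C(|t-s|+h)$. Averaging over an interval of length $\ell$ gives $|X(t)|\le\ell^{-1/2}\|X\|_2+C(\ell+h)$, whence

$$
\|u^h-\bar u\|_\infty\le C\big(\|u^h-\bar u\|_2^{2/3}+h\big).\tag{3.5}
$$

This completes (i). Part (ii) follows from Proposition 5.1, (3.5) and Proposition 5.2. In particular all costates coincide, since each is the $L^2$ limit of $p^h$. Part (iii) follows from Propositions 5.2 and 5.3. □

## 4. Regularity of the solutions

From now on $v=u^h-\hat u$, and $v_k$ is its value on the $k$-th cell.

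**Proposition 4.1.** *Let $\delta$, and then $h$, be small enough. Every solution of $(\mathcal P_h^\delta)$ satisfies $\|v\|_\infty\le\delta/2$ and has multipliers satisfying (2.2)–(2.3). For any such multipliers,*

$$
\sum_{k=0}^N|\mu_k|\le C,\qquad|u_k-u_{k-1}|+|\mu_k|\le C(h_{k-1}+h_k)\quad(1\le k<N).\tag{4.1}
$$

*Moreover $\bar u$ is Lipschitz, and there is a Lagrange multiplier with Lipschitz costate.*

*Proof.* In this proof the constants do not depend on $\delta$, although the threshold on $h$ may. For small $h$, the constraints active at $y_k$ belong to $\mathcal A_0(t_k)$.

(a) *Multipliers.* The Fritz John conditions give a nonzero, nonnegative, complementary pair $(\lambda_0,\mu)$ such that $\lambda_0\phi(y_N)+\sum\mu_{k,i}g_i(y_k)$ has a nonnegative derivative at $u^h$ towards every $u$ with $\|u-\hat u\|_\infty\le\delta$.

Choose for $u$ the sample of $\bar u+sv^\sharp$, with $s=\delta/(1+\|v^\sharp\|_\infty)$. By (3.4), the linearized discrete state in the direction $u-u^h$ tends uniformly to $sz[v^\sharp]$. Then (3.1) gives $\sum|\mu_k|\le C\lambda_0$. So we may take $\lambda_0=1$, and all such multipliers are uniformly bounded. The costate (2.2) is bounded, has bounded variation, and satisfies

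$$
f_u(u_k,y_k)^\top p_{k+1}+\beta_kv_k=0,\qquad\beta_k\ge0,\qquad\beta_k=0\ \text{ if }|v_k|<\delta.\tag{4.2}
$$

Any sequence with $h\to0$ has a subsequence along which $\mu^h$ converges weakly-$*$ to some $\bar\mu$, $u^h\to\bar u$ a.e., and $p^h$ converges pointwise (Helly's theorem). The measure $\bar\mu_i$ is supported in $I_i$. Summing (2.2) shows that the limit of $p^h$ agrees a.e. with the solution $\bar p$ of (2.1). By (3.4), the cells with $|v_k|=\delta$ have total length tending to zero, so (4.2) gives $f_u^\top\bar p=0$ a.e. Thus $\bar\mu$ is a Lagrange multiplier, and (H3) applies to $\bar p$.

(b) *One step.* Call the $k$-th cell *good* if $|v_k|\le\delta/2$ and $H_{uu}[p_{k+1}](u_k,y_k)\ge\frac\alpha2I$. We prove the second bound in (4.1) at $k$, assuming that the cell $k-1$ is good. Set
$$
\ell=h_{k-1}+h_k,\quad\Delta=u_k-u_{k-1},\quad B=\sum_i\mu_{k,i}b_i(t_k),\quad Q=H_{uu}[p_k](u_{k-1},y_{k-1}).
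$$
For small $h$ we have $|\Delta|\le2\delta$ and $|y_k-\bar y(t_k)|\le\delta$. Also $|\mu_k|\le C|B|$ by (3.1). Subtracting (4.2) at $k-1$ from (4.2) at $k$ and using (2.2), we obtain

$$
Q\Delta+\beta_kv_k=B+O(\ell+\delta|\Delta|+\delta|B|).\tag{4.3}
$$

If $\mu_{k,i}>0$, then $g_i(y_{k\pm1})\le g_i(y_k)$. Hence $\nabla g_i(y_k)\cdot\big(f(u_k,y_k)-f(u_{k-1},y_{k-1})\big)\le C\ell$, and therefore

$$
B\cdot\Delta\le C|B|(\ell+\delta|\Delta|).\tag{4.4}
$$

If $\beta_k>0$, then $|v_k|=\delta$ and $|v_{k-1}|\le\delta/2$, so $v_k\cdot\Delta\ge\delta^2/4\ge|v_k||\Delta|/8$ for small $h$. Put $Y=|\Delta|+\beta_k|v_k|$. For small $\delta$, (4.3) gives $|B|\le C(Y+\ell)$. Multiplying (4.3) by $\Delta$ and using (4.4), we find
$$
cY|\Delta|\le C(Y+\ell)(\ell+\delta|\Delta|).
$$
Either $|\Delta|\le\ell$, or $Y+\ell\le2Y$. In both cases $|\Delta|\le C\ell$ when $\delta$ is small. Then $|v_k|<\delta$, so $\beta_k=0$, and $|\mu_k|\le C|B|\le C\ell$.

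(c) *All cells are good for small $h$.* Otherwise take a sequence as in (a) with a first bad cell, whose left endpoint tends to some $t^*$.

On a fixed initial interval no constraint is active, and there $p^h\to\bar p$ uniformly. For small $\delta$, the function $H[\bar p(t)](\cdot,\bar y(t))$ is uniformly strongly convex on the ball of radius $\delta$ about its critical point $\bar u(t)$. Multiplying (4.2) by $v_k$ shows that $v\to0$ uniformly on this interval. Hence $t^*>0$.

By (b) and (2.2), both $X=u^h$ and $X=p^h$ satisfy $|X(t)-X(s)|\le C(|t-s|+h)$ up to and including the first bad cell. There are times $t<t^*$, arbitrarily close to $t^*$, at which $u^h(t)\to\bar u(t)$, $p^h(t)\to\bar p(t)$ and $R(t)\ge\alpha I$. Comparison with such a time shows that the bad cell is good for small $h$, a contradiction.

This proves (2.3) and (4.1). Passing to the limit shows that $\bar u$ and $\bar p$ are Lipschitz. □

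In particular, $f_u[\cdot]$ and the $b_i$ are Lipschitz.

## 5. Sensitivity analysis

In this section (H4) is assumed.

### 5.1. Compensation of the Euler error

The scheme shifts the constraints by $O(h)$, which explains the square root in (3.4). Under (H4), a change of control of size $O(h)$ produces the same shift.

**Proposition 5.1.** *We have $\|v\|_2+\|y^h-\bar y\|_\infty\le Ch$.*

*Proof.* (a) The function $e=y^h[\hat u]-\bar y$ is $O(h)$ in $W^{1,\infty}$, and $e(0)=0$. For a Lipschitz $\omega$ with $\omega(0)=0$, differentiation shows that

$$
z[\dot\omega]=f_u\omega+\xi,\qquad\text{where}\quad\dot\xi=f_y\xi+\Big(f_yf_u-\frac d{dt}f_u\Big)\omega,\quad\xi(0)=0.\tag{5.1}
$$

Insert $\omega=\Pi(e-\xi)$ in the differential equation and solve for $\xi$. Then $\xi$ and $\omega$ are $O(h)$ in $W^{1,\infty}$. Put $\tilde v=\dot\omega$ and $d=z[\tilde v]-e$. Since $a_i\cdot f_u\omega=a_i\cdot(e-\xi)$ near $I_i$,

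$$
\|\tilde v\|_\infty+\|d\|_\infty\le Ch,\qquad a_i\cdot d=0\ \text{ in a fixed neighborhood of }I_i.\tag{5.2}
$$

(b) For every step function $v'$ with $\|v'\|_\infty\le\delta$, we have uniformly on $[0,T]$

$$
y^h[\hat u+v']=y[\bar u+v']+e+O(h\|v'\|_1).\tag{5.3}
$$

Indeed, the derivatives in $s\in[0,1]$ of $y^h[\hat u+sv']$ and $y[\bar u+sv']$ are $O(\|v'\|_1)$. They solve linear equations whose coefficients differ by $O(h)$. In the discrete equation the unknown is frozen at $t_k$, which adds $O(h|v'_k|+h\|v'\|_1)$ to the right side. By Gronwall's lemma the two derivatives differ by $O(h\|v'\|_1)$. Integration in $s$ gives (5.3).

(c) Let $\hat v$ consist of the cell averages of $\tilde v$. The primitive of $\hat v-\tilde v$ is $O(h^2)$, so $z[\hat v-\tilde v]=O(h^2)$ by (5.1). Hence (5.3) gives
$$
y^h[\hat u-\hat v]=\bar y-d+O(h^2).
$$
Outside the neighborhood in (5.2), the $i$-th constraint has a fixed margin. Thus $V_h(\hat u-\hat v)\le Ch^2$, and (3.3) yields

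$$
\phi(y^h(T))+\nabla\phi(\bar y(T))\cdot d(T)\le\bar\phi+Ch^2.\tag{5.4}
$$

(d) Put $\rho=\|v\|_2+h$ and $u=\bar u+v+\tilde v$. Along the segment from $\bar u+v$ to $u$, the coefficients of the linearized equation differ from the nominal ones by $O(\rho)$ in $L^1$. Therefore, by (5.3),
$$
y[u]=y[\bar u+v]+z[\tilde v]+O(h\rho)=y^h+d+O(h\rho).
$$
Since $y^h$ is feasible at the nodes and affine with bounded slope on each cell,

$$
g_i(y^h(t))\le Ch^2\qquad(t\in[0,T]).\tag{5.5}
$$

Now $\|y^h-\bar y\|_\infty\le C\rho$. So (5.2) and (5.5) give $V(u)\le Ch\rho$, and (5.4) gives $\phi(y[u](T))\le\bar\phi+Ch\rho$. By (3.2), $\|v+\tilde v\|_2^2\le Ch\rho$. Hence $\rho^2\le Ch\rho$, which proves the result. □

### 5.2. The error system

Fix a Lagrange multiplier $\bar\mu$ with costate $\bar p$, and put $\theta_i=\mu_i^h-\bar\mu_i$. As $h\to0$, the support of $\theta_i$ is eventually contained in any given neighborhood of $I_i$. The individual $\theta_i$ need not be small, so we work with
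$$
\lambda(t)=-\sum_i\int_{[t,T]}b_i\,d\theta_i.
$$
For a Lipschitz matrix function $M$, a vector measure $\nu$ and $F(t)=-\nu([t,T])$, Fubini's theorem gives

$$
-\int_{[t,T]}M\,d\nu=M(t)F(t)+\int_t^T\dot MF\,ds.\tag{5.6}
$$

**Proposition 5.2.** *Almost everywhere,*

$$
|\lambda|+|p^h-\bar p|\le C(|v|+h),\qquad Rv=\lambda+O(h).\tag{5.7}
$$

*If the active $b_i$ are linearly independent, then $\|\eta^h-\bar\eta\|_\infty\le C(\|v\|_\infty+h)$.*

*Proof.* Put $q=p^h-\bar p$, and define $\lambda^a$ like $\lambda$, with $a_i$ in place of $b_i$. The multipliers and costates are bounded, so (2.1), (2.2) and Proposition 5.1 give
$$
q(t)=\int_t^Tf_y^\top q\,ds-\lambda^a(t)+O(h).
$$
By (H4) we have $d\lambda^a=\Pi^\top d\lambda$, and by definition $d\lambda=f_u^\top d\lambda^a$. Set $E(t)=h+\int_t^T|\lambda|\,ds$. Formula (5.6) gives $\lambda^a=\Pi^\top\lambda+O(E)$ and then $\lambda=f_u^\top\lambda^a+O(E)$. With Gronwall's lemma we obtain

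$$
q=-\Pi^\top\lambda+O(E),\qquad f_u^\top q=-\lambda+O(E).\tag{5.8}
$$

Subtracting the two stationarity conditions gives

$$
f_u^\top q+Rv=O(h+|v|^2+|q||v|).\tag{5.9}
$$

Since $q$ and $v$ are bounded, $|\lambda|\le C(|v|+E)$. Gronwall's lemma and $\|v\|_1\le Ch$ imply $E\le Ch$. This proves the first estimate in (5.7). By (3.5) we have $\|v\|_\infty\le Ch^{2/3}$, so the right side of (5.9) is $O(h)$. The second estimate follows.

In the independent case, patch local dual bases to obtain Lipschitz functions $b_j^*$ with $b_j^*\cdot b_i=\delta_{ij}$ near $I_i$; on a patch with $j\notin\mathcal A(\tau)$ use zero. Then $d\theta_j=b_j^*\cdot d\lambda$, and (5.6) gives the last assertion. □

The costate is therefore unique, and it is Lipschitz by Proposition 4.1. So $R^{\pm1/2}$ are Lipschitz. With $\zeta=y^h-\bar y$ and $\omega(t)=\int_0^tv\,ds$, define
$$
w=R^{1/2}\big(\omega+\Pi(\zeta-f_u\omega)\big),\qquad c_i=R^{-1/2}b_i,\qquad\sigma(t)=-\sum_i\int_{[t,T]}c_i\,d\theta_i.
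$$
We have $\omega=O(h)$ and $\dot\zeta=f_uv+O(h)$. Hence $\zeta-f_u\omega$ is $O(h)$ in $W^{1,\infty}$, and

$$
\dot w=R^{1/2}v+O(h).\tag{5.10}
$$

By (5.6), $\sigma=R^{-1/2}\lambda+O(h)$. Together with (5.7), this gives

$$
\|w\|_\infty+\|\dot w-\sigma\|_\infty+\|\sigma\|_1\le C_0h.\tag{5.11}
$$

Near $I_i$, hypothesis (H4) gives $c_i\cdot w=a_i\cdot\zeta=g_i(y^h)-g_i(\bar y)+O(h^2)$. This is at least $-Ch^2$ on the support of $\mu_i^h$. By (5.5), it is at most $Ch^2$ on $I_i$. After increasing $C_0$, we obtain

$$
\theta_i\ge0\ \text{ on }\{c_i\cdot w>C_0h^2\},\qquad\theta_i\le0\ \text{ on }\{c_i\cdot w<-C_0h^2\}.\tag{5.12}
$$

### 5.3. The uniform estimate

**Proposition 5.3.** *Under (H4) and (H5), we have $\|v\|_\infty\le Ch$.*

*Proof.* By (5.10) it suffices to bound $L=\|\dot w\|_\infty$. Suppose that $L/h\to\infty$ along a sequence of meshes and solutions with $h\to0$. We pass to subsequences without relabeling.

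Extend $w$ and $c_i$ by constants to $[-1,T+1]$, and $\theta_i$ by zero. Then $\sigma=0$ after $T$. On a fixed initial interval $\sigma$ is constant, hence $O(h)$ by (5.11). So (5.11) and (5.12) hold on the extended interval, with a larger $C_0$.

Divide $w,\sigma,\theta_i$ by $L$, and put $\gamma=C_0h/L\to0$. Now $w$ is $1$-Lipschitz, the bound in (5.11) is $\gamma$, and the threshold in (5.12) is $\gamma h$.

(a) *Choice of a scale.* By (4.1) and (5.10), the essential oscillation of $\dot w$ on subintervals of $[0,T]$ of length $h$ is $O(\gamma)$. So $\dot w$ is within $o(1)$ of a unit vector on some such interval. Let $t_h$ be its midpoint, assume $t_h\to\tau$, and write $B_\rho=[t_h-\rho,t_h+\rho]$.

Call radii $\rho=\rho_h\in[h,1]$, defined along a subsequence, *steep* if
$$
\liminf\ \rho^{-1}\operatorname{osc}_{B_\rho}w>0.
$$
The radii $\rho=h$ are steep. Steep radii tend to zero, because $\|w\|_\infty\le\gamma$. After extraction, each ratio $|c_i(t_h)\cdot w(t_h)|/\rho$ with $i\in\mathcal A(\tau)$ is either bounded or tends to infinity. Choose steep radii for which the set $J_*$ of indices with bounded ratio has the largest possible cardinality. For $i\in F:=\mathcal A(\tau)\setminus J_*$, we may assume that the sign $s_i$ of $c_i(t_h)\cdot w(t_h)$ is fixed.

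For $J\subset\mathcal A(\tau)$, let $P_J(t)$ be the orthogonal projector onto $\operatorname{span}\{c_i(t):i\in J\}$. By (H5), a subfamily that is a basis at $\tau$ remains a basis nearby. Thus, near $\tau$, $P_J$ is Lipschitz and

$$
|P_J(t)x|\le C\sum_{i\in J}|c_i(t)\cdot x|.\tag{5.13}
$$

With $P=P_{J_*}$, it follows that $|Pw|=O(\rho)$ on $B_{2\rho}$.

(b) *A separating vector.* For $i\in F$ put $\tilde c_i=s_i(I-P)c_i$. For small $h$,

$$
\tilde c_i(t_h)\cdot w(t_h)=|c_i(t_h)\cdot w(t_h)|+O(\rho)>0.\tag{5.14}
$$

We claim that some $\xi$ satisfies $\xi\cdot\tilde c_i(\tau)>0$ for all $i\in F$. Otherwise, by Gordan's alternative, a nontrivial nonnegative combination of the $\tilde c_i(\tau)$ vanishes. Choose one with minimal support $F'$. The linear relations among $(\tilde c_i(\tau))_{i\in F'}$ then form a line spanned by a positive vector.

The rank of $(\tilde c_i(t))_{i\in F'}$ equals the rank of $(c_i(t))_{i\in F'\cup J_*}$ minus that of $(c_i(t))_{i\in J_*}$. It is constant near $\tau$, so the line of relations varies continuously. A positive relation therefore holds at $t_h$, contradicting (5.14).

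(c) *Removal of the constraints in $F$.* Choose $r_0\in(0,1]$ so that, within distance $2r_0$ of $\tau$, the above properties of the projectors hold, $\xi\cdot\tilde c_i\ge c$ for $i\in F$, and $\theta_i$ vanishes for $i\notin\mathcal A(\tau)$ and small $h$. Set
$$
S=\min\big(\{r_0\}\cup\{|c_i(t_h)\cdot w(t_h)|:i\in F\}\big).
$$
Then $S/\rho\to\infty$. The radii $S$ are not steep along any subsequence. Indeed, they would then tend to zero, the minimum would be attained by some fixed $i\in F$ after extraction, and all indices in $J_*\cup\{i\}$ would have bounded ratios. Consequently

$$
\operatorname{osc}_{B_S}w=o(S),\qquad\max_{B_S}|Pw|=o(S).\tag{5.15}
$$

For $i\in F$ we thus have $s_ic_i\cdot w\ge S/2>\gamma h$ on $B_S$. By (5.12), $s_i\theta_i\ge0$ there.

Given a fixed Lipschitz matrix function $M$, define $Z$ by $Z(t_h)=M(t_h)w(t_h)$ and $\dot Z(t)=M(t)\sigma(t)-\int_{t_h}^t\dot M\sigma\,ds$. By (5.11), with second derivatives understood as measures,

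$$
\ddot Z=\sum_iMc_i\,\theta_i,\qquad|Z-Mw|\le C\gamma|t-t_h|.\tag{5.16}
$$

In particular $\operatorname{osc}_{B_S}Z=o(S)$. For $M=\xi^\top(I-P)$ we get $\ddot Z\ge c\sum_{i\in F}|\theta_i|$ on $B_S$. A convex function with oscillation $o(S)$ on $B_S$ has one-sided slopes $o(1)$ on $B_{S/2}$. Hence
$$
\sum_{i\in F}|\theta_i|(B_{S/2})=o(1).
$$

We may therefore subtract from $Z$ the double primitive, based at $t_h$, of the terms with $i\in F$. For the finitely many matrices $M=I-P$ and $M=P-P_J$ with $J\subset J_*$, this gives functions on $B_{S/2}$ such that

$$
\ddot Z=\sum_{i\in J_*}Mc_i\,\theta_i,\qquad|Z-Mw|\le l(t):=\kappa^2(|t-t_h|+\rho),\tag{5.17}
$$

where $\kappa=\kappa_h\to0$ is chosen with $\kappa^2\ge\gamma$.

For $M=I-P$, the function $Z$ is affine with oscillation $o(S)$. Its slope is $o(1)$, and so

$$
\operatorname{osc}_{B_{2\rho}}(I-P)w=o(\rho).\tag{5.18}
$$

We write $Z_J$ for the function associated with $M=P-P_J$. Only indices in $J_*\setminus J$ contribute to $\ddot Z_J$.

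(d) *A convex Lyapunov function.* For a constant $\Lambda\ge1$ to be fixed, put
$$
\Lambda_J=1+\kappa\Lambda^{|J|},\qquad\Psi=\max\Big\{l/\kappa,\ \max_{J\subset J_*}\Lambda_J|Z_J|\Big\}.
$$
We show that $\Psi$ is convex on $B_{S/2}$ for small $h$. Since $\Psi$ is continuous, it suffices to find, near each interior point $t$, a convex minorant that touches $\Psi$ at $t$. If $\Psi(t)=l(t)/\kappa$, take $l/\kappa$.

Otherwise let $J$ attain the maximum. Evaluate all functions at $t$, and put $x=Pw$. For every $J'\subset J_*$, (5.17) gives
$$
\Big||Z_{J'}|-\big(|x|^2-|P_{J'}x|^2\big)^{1/2}\Big|\le l.
$$
From $\Lambda_J|Z_J|\ge l/\kappa$ we get $l\le3\kappa|x|$ for small $\kappa$. From $\Lambda_J|Z_J|\ge|Z_\emptyset|\ge(1-3\kappa)|x|$ we then get
$$
|P_Jx|^2\le14\kappa\Lambda^{|J|}|x|^2.
$$
With $C_1=1+\max_i\|c_i\|_\infty$, we claim that

$$
|c_i\cdot x|>C_1(|P_Jx|+l)\qquad(i\in J_*\setminus J).\tag{5.19}
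$$

Suppose this fails for some $i$, and set $J'=J\cup\{i\}$. By (5.13), $|P_{J'}x|^2\le C_2\kappa\Lambda^{|J|}|x|^2$, with $C_2$ independent of $\Lambda$. Therefore
$$
\begin{aligned}
\Lambda_{J'}|Z_{J'}|&\ge(1+\kappa\Lambda^{|J|+1})\big(1-(C_2+3)\kappa\Lambda^{|J|}\big)|x|,\\
\Lambda_J|Z_J|&\le(1+\kappa\Lambda^{|J|})(1+3\kappa)|x|.
\end{aligned}
$$
Fix $\Lambda=C_2+8$. For small $\kappa$ the first bound exceeds the second, contrary to the choice of $J$. This proves (5.19).

For $i\in J_*\setminus J$ we have $c_i\cdot x=c_i\cdot w$, and $l\ge\gamma h$. By (5.12) and (5.19), $\theta_i$ has the sign of $c_i\cdot x$ near $t$. Moreover,
$$
\big|Z_J\cdot(P-P_J)c_i-c_i\cdot x\big|\le|c_i|(|P_Jx|+l),
$$
so $Z_J\cdot(P-P_J)c_i$ has the same strict sign. By (5.17), the function $s\mapsto\Lambda_JZ_J(t)\cdot Z_J(s)/|Z_J(t)|$ is convex near $t$. It is the required minorant.

By (5.15), $0\le\Psi\le o(S)$ on $B_{S/2}$. Convexity makes its slopes $o(1)$ on $B_{S/4}$. Since $\Psi=|Pw|+o(\rho)$ on $B_{2\rho}$, we conclude that

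$$
\operatorname{osc}_{B_{2\rho}}|Pw|=o(\rho).\tag{5.20}
$$

(e) *Blow-up.* The functions $s\mapsto\rho^{-1}(Pw)(t_h+\rho s)$ are bounded and uniformly Lipschitz on $[-2,2]$. A subsequence converges uniformly to some $W$ with values in the range of $P(\tau)$. By (5.20), $|W|$ is constant. By steepness and (5.18), $W$ is not constant.

Fix $s_0\in(-2,2)$, and put $x=W(s_0)$ and $J=\{i\in J_*:c_i(\tau)\cdot x=0\}$. As $P_J(\tau)x=0$,
$$
\rho^{-1}x\cdot Z_J(t_h+\rho s)\longrightarrow x\cdot W(s)\quad\text{uniformly}.
$$
Let $i\in J_*\setminus J$. The coefficient $x\cdot(P-P_J)c_i$ tends to $c_i(\tau)\cdot x\ne0$. For $s$ in a fixed neighborhood of $s_0$ and small $h$, the quantity $\rho^{-1}(c_i\cdot w)(t_h+\rho s)$ has this same sign and stays away from zero, while $\gamma h/\rho\to0$. So $\theta_i$ has that sign too.

By (5.17), $x\cdot W$ is thus convex near $s_0$. But $x\cdot W\le|x|^2$, with equality at $s_0$. Hence equality holds near $s_0$, and $W=x$ there because $|W|=|x|$. So $W$ is locally constant, a contradiction. □

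## 6. Examples

We prove Theorem 2.2. Both examples have $T=4$, a constant step with $1/h\in\mathbb N$, and the common part
$$
\min\int_0^4\big(\tfrac12|u|^2+x\big)\,dt;\qquad\dot x=u^1,\quad x(0)=\tfrac12,\quad x\ge0.
$$
The cost is put in Mayer form by one more state. We also use states $\dot\tau=1$ and $\dot{\tilde\tau}=\tau$, starting at zero. The quantity $D=\tau^2/2-\tilde\tau$ vanishes along exact trajectories, whereas the scheme gives $\tau_k=t_k$ and $D_k=ht_k/2$.

The nominal solution is $\bar x=\frac12(1-t)_+^2$, the other controls being zero. Integration by parts shows that the cost of any trajectory exceeds the nominal one by $\frac12\|u-\bar u\|_2^2+\int_1^4x\,dt$. We shall add constraints $x\ge\psi$, with $\psi$ independent of $x$ and nonpositive along the nominal trajectory. Then (H0) and (H1) hold, the first coordinate vector is inward pointing, and $H_{uu}=I$.

Let $u^\circ$ be the step control with $x_k=\bar x(t_k)$ and all other components zero. Summation by parts shows that the discrete cost of a control $u$ exceeds that of $u^\circ$ by

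$$
\tfrac12\|u-u^\circ\|_2^2+\tfrac h2x_{1/h}+h\sum_{1<t_k<4}x_k.\tag{6.1}
$$

Put $U=\|u^h-\bar u\|_\infty+h$. By Theorem 2.1(i), $U=O(h^{1/3})$.

**Lemma 6.1.** *Suppose that the discrete solution has $x_j\ge X>0$ at a node $t_j\in[3/2,7/2]$. Suppose also that each added obstacle $\psi$ is nonpositive at the nodes of $[t_j+\ell,t_j+\ell+h^{1/4}]$, where $0<\ell=o(1)$. Then $U\ge c\min(X/\ell,\sqrt X)$ for small $h$.*

*Proof.* We show that $X\le U(\ell+5U)$. After time $1$ we have $|u^1_k|\le U$. If the inequality failed, $x$ would stay positive on $[t_j,t_j+\ell+5U]$. No constraint would then be active at the nodes of $[t_j+\ell,t_j+\ell+5U]$, and there are at least $4U/h$ of these. At each of them (2.2)–(2.3) give $u^1_k-u^1_{k-1}=h$. This contradicts $|u_k^1|\le U$. □

### 6.1. The exponent 1/3

Take a nonzero $\chi\in C_c^\infty(0,1/2)$, and let $E(t)=\exp(-1/|t-3|)$ with $E(3)=0$. Add a state and two constraints:
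$$
\dot\xi=\chi(\tau)u^2,\quad\xi(0)=0,\qquad x\ge\xi-(\tau-2)^2,\qquad x\ge D-\xi E(\tau).
$$
Here $u^2$ is the second component of the control. For $t\ge1/2$ all the $b_i$ equal $(-1,0)$, so (H5) holds. At those times the discrete state $\xi_k$ has a constant value $\xi^h$.

Define the nonincreasing function
$$
F_h(\xi)=h\sum_{5/2\le t_k<4}\big(D_k-\xi E(t_k)\big)_+.
$$
The excess (6.1) of the discrete solution is at least $F_h(\xi^h)$.

Fix $\beta\in(2/3,1)$ and put $\xi_*=h^\beta$. As a competitor, take $u^2$ proportional to the sample of $\chi$ so as to reach $\xi_*$, and
$$
x_k=\bar x(t_k)+\big(\xi_*-(t_k-2)^2\big)_++\big(D_k-\xi_*E(t_k)\big)_+.
$$
For small $h$ this is feasible for $(\mathcal P_h^\delta)$. The middle term has width and slope $O(\xi_*^{1/2})$. The last term vanishes for $t_k\le5/2$ and has slope $O(\xi_*)$, and $u^2=O(\xi_*)$. Thus (6.1) gives
$$
F_h(\xi^h)\le F_h(\xi_*)+Ch^{3\beta/2}.
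$$

The inequalities $h/2\le\xi_*E(t)\le h$ hold on an interval near $t=3$ of length at least $c|\log h|^{-2}$. On this interval $D_k>h$. Hence
$$
F_h(\xi_*/2)-F_h(\xi_*)\ge ch|\log h|^{-2}.
$$
Since $3\beta/2>1$, we must have $\xi^h>\xi_*/2$ for small $h$. In particular $D_k-\xi^hE(t_k)<0$ near $t=2$.

Lemma 6.1 applies with $t_j=2$, $X=\xi^h$ and $\ell=(\xi^h)^{1/2}=o(1)$. It gives $U\ge ch^{\beta/2}$. As $\beta>2/3$ is arbitrary, Theorem 2.1(i) and (3.5) give both assertions of Theorem 2.2(a). □

### 6.2. The exponent 2/3

Now take three control components, and add to the common part the states
$$
\dot{\tilde\xi}=u^2,\quad\tilde\xi(0)=0,\qquad\dot s=u^3-1,\quad s(0)=3.
$$
Put $\xi=\tilde\xi+D$ and impose $x\ge\psi(s,\xi)$, where
$$
\psi(s,\xi)=e^{-1/s}\xi-e^{-1/\sqrt s}\sin^2(1/s)\quad(s>0),\qquad\psi=0\quad(s\le0).
$$
This function is $C^\infty$. Both constraints depend only on $G=(x,\xi,s)$, and $G'f_u=I$. So (H4) holds by Lemma A.1(b).

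Let $\mu_k$ now denote the multiplier of the added constraint. Theorem 2.1(ii) and (4.1) give
$$
|\xi_k|+|s_k-(3-t_k)|\le Ch,\qquad\mu_k\le Ch\quad(k<N).
$$
The optimality condition for $u^2$ reads

$$
\frac{\xi_{k+1}-\xi_k}h=\frac h2-\sum_{j>k,\ s_j>0}\mu_je^{-1/s_j}.\tag{6.2}
$$

If $\mu_k>0$, then $\psi(s_k,\xi_k)=x_k\ge0$. At any node with $s_k>0$ and $\psi(s_k,\xi_k)\ge0$, we have

$$
\xi_k\ge0,\qquad\sin^2(1/s_k)\le Ch\exp\big(s_k^{-1/2}-s_k^{-1}\big).\tag{6.3}
$$

Fix $\beta\in(1/3,1)$, and put $\nu=\lceil\beta|\log h|/\pi\rceil$ and $s_*=1/((\nu-\frac12)\pi)$. By (6.3), there is $\ell=h^{(1+\beta)/2+o(1)}$ with the following property. At every node with $0<s_k\le s_*$ and $\psi\ge0$, some integer $i\ge\nu$ satisfies

$$
|1/s_k-i\pi|\le\ell,\qquad|t_k-3+1/(i\pi)|\le\ell.\tag{6.4}
$$

Since $h=o(\ell)$ and $\mu_k\le Ch$, these nodes contribute to the sum in (6.2) at most
$$
C\ell\sum_{i\ge\nu}e^{-i\pi}=h^{(1+3\beta)/2+o(1)}=o(h).
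$$

Let $k_0$ be the last index with $s_k>s_*$ and $\mu_k>0$, or $k_0=0$ if there is none. Then $\xi_{k_0}\ge0$, and the slope (6.2) is at least $h/4$ for $k\ge k_0$. Let $t_j$ be a node nearest to $3-1/(\nu\pi)$. We have $t_j-t_{k_0}\ge c\nu^{-2}$, hence $\xi_j\ge ch\nu^{-2}$. Also $\sin^2(1/s_j)\le C\nu^4h^2$. Therefore
$$
x_j\ge\psi(s_j,\xi_j)\ge c\nu^{-2}h^{1+\beta}-C\nu^4h^2=h^{1+\beta+o(1)}.
$$

The next time $3-1/((\nu+1)\pi)$ lies at distance at least $c\nu^{-2}$ from $t_j$. So by (6.4), Lemma 6.1 applies with $2\ell$ in place of $\ell$. It gives $U\ge h^{(1+\beta)/2+o(1)}$. As $\beta>1/3$ is arbitrary, this and Theorem 2.1(ii) prove Theorem 2.2(b). □

## Appendix A. Analysis of the assumptions

**Lemma A.1.** *Assume (H0)–(H3).*

*(a) Suppose that, for every $\tau$ and $J\subset\mathcal A(\tau)$,*
$$
\operatorname{rank}\{a_i(t):i\in J\}=\operatorname{rank}\{b_i(\tau):i\in J\}\qquad\text{for }t\text{ near }\tau.
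$$
*Then (H4) and (H5) hold. This is the case if the active $b_i$ are linearly independent.*

*(b) Suppose that $g_i=\gamma_i\circ G$, with $\gamma_i,G$ of class $C^2$ and $G'(\bar y(t))f_u[t]$ onto for all $t$. Then (H4) holds. If the $\gamma_i$ are affine, (H5) holds too.*

*Proof.* The functions $a_i$, $b_i$ and $f_u[\cdot]$ are Lipschitz by Proposition 4.1.

(a) The rank of $(b_i(t))_{i\in J}$ is lower semicontinuous and does not exceed that of $(a_i(t))_{i\in J}$. This gives (H5).

Choose $J_0\subset\mathcal A(\tau)$ indexing a basis of the span of the active $b_i(\tau)$. Let $A(t)$ and $B(t)$ have the columns $a_i(t)$ and $b_i(t)$, $i\in J_0$. Near $\tau$, each $a_i$ with $i\in\mathcal A(\tau)$ has the form $Ax$, and then $b_i=Bx$. So $\Pi^\top=A(B^\top B)^{-1}B^\top$ works locally. Patching gives (H4).

(b) Let $K(t)$ be the Moore–Penrose right inverse of $G'f_u$, and take $\Pi=KG'$. Then $\Pi^\top b_i=G'^\top\nabla\gamma_i=a_i$. If the $\gamma_i$ are affine, the $b_i(t)$ are images of fixed vectors under an injective linear map, so all ranks are constant. □

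Theorem 2.6 of [2] assumes (H0), a local solution with continuous control, linear independence of the active $b_i$, and (H3) for the multiplier $\bar\mu$, which is then unique [2, Sec. 2.1]. Let $\Omega$ be the Hessian of the Lagrangian as a quadratic form in the control. Apart from its restrictions on the mesh, that theorem further assumes one of the following:

- (A4): $\Omega$ is coercive on $L^2$.
- (A5): $r=1$, the contact set is a finite union of boundary arcs on which the density of $\bar\mu$ is uniformly positive, and $\Omega$ is coercive on the directions $v$ with $a_1\cdot z[v]=0$ on $I_1$ and $\nabla\phi(\bar y(T))\cdot z[v](T)=0$.

**Lemma A.2.** *The hypotheses of [2, Thm. 2.6] imply (H0)–(H5).*

*Proof.* Independence implies (H2). By Lemma A.1, only (H1) remains, and we recall the standard argument. If (H1) fails, there are feasible controls $\bar u+v_j$ with $v_j\ne0$, $\|v_j\|_\infty\to0$ and cost $\phi_j\le\bar\phi+o(\|v_j\|_2^2)$. Expanding the Lagrangian gives
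$$
\phi_j-\bar\phi+\sum_i\int g_i(y[\bar u+v_j])\,d\bar\mu_i=\tfrac12\Omega(v_j)+o(\|v_j\|_2^2).
$$
The integrals are nonpositive. So they are $O(\|v_j\|_2^2)$, and $e_j=v_j/\|v_j\|_2$ satisfies $\limsup\Omega(e_j)\le0$. This contradicts (A4).

Under (A5), let $e$ be a weak limit of the $e_j$. Then $a_1\cdot z[e]$ is nonpositive on $I_1$ and has zero integral against $\bar\mu$, so it vanishes on $I_1$. Stationarity gives $\nabla\phi(\bar y(T))\cdot z[e](T)=0$.

The form $\Omega(v)-\int Rv\cdot v\,dt$ is weakly sequentially continuous. Hence $\Omega(e)\le0$, which forces $e=0$. But then $\liminf\Omega(e_j)\ge\alpha$ by (H3), a contradiction. □
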